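# Limits of Learning Flow Proportions: A Nearly Tight Trade-off Between Locality and Flow Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

One neural approach to minimum cost flow predicts how each vertex should split its outflow. An iterative solver then turns these proportions into a valid flow. Because the solver acts on the whole graph, standard locality arguments do not bound the resulting cost. This paper asks how well such a model can perform when each vertex sees only the demands within distance $r$.

The question is answered, up to polylogarithmic factors, for the edge cost $x^p$ with any fixed $p\ge1$ and for arbitrary demands in $[-1,1]$. Consider strongly connected directed graphs with at most $n$ vertices and $m$ edges, where $2n\le m\le n^2$ and parallel edges are allowed. For $r\le n/10$, the best worst-case approximation ratio is $\widetilde\Theta\big(m^{p-1}n^2/(r+1)\big)$. For bounded $r$ the bounds match up to a constant. The lower bound holds for every width and training method. In the sparse case it holds on simple planar graphs of degree three. The upper bound holds on every such graph and allows unrestricted computation at each vertex.

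For quadratic cost on sparse graphs, the ratio is therefore about $n^3/(r+1)$. On simple graphs in which every edge has a reverse edge, the worst-case ratio is $\Theta(n^p)$ throughout the same range of $r$. The main tool is a weak-type inequality for the potentials of non-reversible Markov chains.

## Contents

1. Introduction
2. Related Work
3. Notation and Problem Statement
4. Lower Bounds for Local Models
5. Local Model Design
6. Evaluation
7. Future Work
8. Conclusion
9. Proofs

## 1 Introduction

This paper measures how much the radius of a model's receptive field can improve the flows obtained from predicted flow proportions.

The thesis *Solving Graph Flow Problems with Neural Networks* [1] treats the convex minimum cost flow (MCF) problem in two stages. A graph neural network first outputs a probability distribution on the outgoing edges of each vertex. A solver then pushes flow according to these distributions until all demands are met. The thesis argues informally that the receptive field should be comparable to the diameter. It also finds that uniform proportions are very expensive. It leaves open how much is lost at a given radius, and whether better fixed proportions exist.

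There are two obstacles to answering these questions. The first concerns lower bounds. Even when the proportions are local, the solver can make each flow value depend on distant demands. Showing that a vertex lacks information is therefore not enough. One must also show that the solver's correction is expensive.

The second concerns upper bounds. Changing the proportions in one place changes the traffic everywhere. On a one-way road, many independent diversions multiply and can leave exponentially little flow for the far end. Regions must adapt to their own demands without harming regions that they cannot see.

Both obstacles are overcome here. For the cost $x^p$, for $2n\le m\le n^2$ with parallel edges allowed, and for $r\le n/10$, the best worst-case ratio is

$$\frac{m^{p-1}n^2}{r+1}$$

up to polylogarithmic factors (corollary 1). The lower bound comes from a one-way road with exits. The upper bound comes from a model, with unrestricted local computation, in which each region redistributes a global circulation while keeping its boundary traffic fixed. The gain from the radius is essentially linear for every $p$. Even at radius $n/10$, the worst-case ratio for quadratic cost on sparse graphs is $\Omega(n^2)$.

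Section 2 reviews earlier work and section 3 defines the problem. Sections 4 and 5 state the lower and upper bounds, and section 6 compares them. Sections 7 and 8 give open questions and conclusions. All longer proofs are in section 9.

## 2 Related Work

### 2.1 Depth of Graph Neural Networks

Loukas [2] derives depth and width requirements for graph neural networks from distributed computing. Ravi [3] bounds the number of hops needed to approximate linear power flows. In both lower bounds, the output is itself a local function of the input. In this paper, a global solver follows the local network.

### 2.2 Random Walks and Stopping Rules

Describing flows by splitting fractions goes back at least to Gallager [4]. The solver of [1] is the filling rule for Markov chains, studied by Lovász and Winkler [5]. Its minimality (lemma 1) is known from that theory.

The closest quantitative result is due to Coppersmith, Doyle, Raghavan, and Snir [6]. For symmetric costs, they design random walks of stretch $n-1$ and show that this value is optimal. Tetali [7] extends their approach to certain asymmetric costs. In the present terms, [6] settles the order of the ratio for linear cost, two-way edges, and proportions that ignore the demands. This paper treats every power $p\ge 1$, one-way edges, and proportions that depend on nearby demands.

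### 2.3 Oblivious Routing

Englert and Räcke [8] obtain logarithmic ratios for $\ell_p$ objectives in undirected graphs. Ene, Miller, Pachocki, and Sidford [9] prove an $\Omega(n)$ congestion lower bound in directed graphs. In those models, each unit of flow knows its destination. Flow proportions apply one distribution to all flow at a vertex, so those results do not determine the ratios studied here.

### 2.4 Techniques

The upper bound borrows five tools:

- proportional fairness [10];
- ball growing [11];
- the Minkowski–Radon centroid inequality [12];
- inverse-distance interpolation [13], used as a Lipschitz extension in the manner of [14];
- barycentric spanners [15].

Solving a convex program separately on low-diameter clusters is also an established idea [16].

For a reversible chain, an electrical current between two vertices is an acyclic unit flow. Non-reversible chains have no such property, and proposition 1 supplies a substitute. To my knowledge, that proposition and its use with fixed boundary traffic are new.

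## 3 Notation and Problem Statement

### 3.1 Graph Notation

**Assumption 1.** $G=(V,E)$ is a strongly connected directed graph without loops. It satisfies $2\le|V|\le n$ and $|E|\le m$, where $n\ge3$. Parallel edges are allowed.

The distance $\operatorname{dist}(u,v)$ ignores edge directions. A graph is *two-way* if it has no parallel edges and contains the reverse of each edge.

For $X\in\mathbb R^E$, let $\partial X(v)$ be the inflow minus the outflow at $v$. For $g\in\mathbb R^V$ and $e=(u,v)$, let $\nabla_e g=g(v)-g(u)$. Then $\langle\partial X,g\rangle=\langle X,\nabla g\rangle$. A *circulation* is a vector $Z\ge0$ with $\partial Z=0$.

Indicator vectors are written $\mathbf 1_S$. Inequalities, absolute values, and powers of vectors are taken entrywise.

### 3.2 The Minimum Cost Flow Problem

**Assumption 2.** The demand $d\in[-1,1]^V$ is nonzero and sums to zero. Sources have negative demand.

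**Assumption 3.** Except in theorem 2, each edge has cost $x^p$ for a fixed $p\ge1$. The conjugate exponent is $q\in(1,\infty]$.

A *flow for $d$* is a vector $X\ge0$ with $\partial X=d$. Its cost is $\|X\|_p^p$, and the minimum cost is $\operatorname{OPT}(d)$.

*Proportions* are positive numbers $P_e$ that sum to one over the edges leaving each vertex. A flow *follows* $P$ if every vertex splits its outflow in these proportions. The solver of [1] starts from zero and iterates

$$f(X)_e=P_e\max\{\operatorname{inflow}_X(u)-d_u,\,0\},\qquad e=(u,v).$$

**Lemma 1.** The iterates increase to a limit $F(P,d)$. This limit is the entrywise smallest flow for $d$ that follows $P$.

*Proof.* See section 9.1. □

### 3.3 Local Models

**Definition 1.** An *$r$-local model* on $G$ is a map $d\mapsto P(d)$ in which the proportions at $u$ depend only on the demands within distance $r$ of $u$. Its *ratio* is

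$$\sup_d\ \frac{\|F(P(d),d)\|_p^p}{\operatorname{OPT}(d)}.$$

Let $\rho_p(G,r)$ be the infimum of the ratio over all $r$-local models. Let $\rho_p(n,m,r)$ be the maximum of $\rho_p(G,r)$ over the graphs of assumption 1.

A model may depend on $G$ in any way, so the definition covers trained vertex embeddings. The network of [1], with $\tau$ message-passing steps and neighborhoods of order at most $K$, is $(\tau K+1)$-local.

## 4 Lower Bounds for Local Models

### 4.1 Motivating the Construction

Consider a source on a long one-way road, with a sink at the adjacent exit. The source should send all of its flow through the exit. However, it cannot tell whether through traffic shares the road, and the same proportion applies to that traffic. If many exits take a large share, almost nothing reaches the far end. Most exits must therefore take a tiny share. Local traffic then circles the graph many times before it is absorbed.

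### 4.2 One-Way Roads

The graph $G_{L,W}$ contains the directed path

$$v_1\to v_2\to\cdots\to v_{L+1}\to z_L\to z_{L-1}\to\cdots\to z_1 .$$

A *return path* of $L+1$ edges leads from $z_1$ to $v_1$. For each $j\le L$, there is also a vertex $w_j$, with $W$ parallel edges $v_j\to w_j$ and one edge $w_j\to z_j$.

This graph has $4L+1$ vertices and $(W+4)L+1$ edges. For $W=1$ it is simple and planar, with maximum total degree three.

**Theorem 1.** Let $L\ge200$, $1\le W\le L^2$, and $r+1\le L/2$. Then

$$\rho_p(G_{L,W},r)\ \ge\ \frac{W^{p-1}L^{p+1}}{2(r+1)\,(32\ln L)^p}.$$

If $r+1\le L/(64\ln L)$, then $32\ln L$ may be replaced by $24$.

*Proof.* See section 9.2. □

### 4.3 Two-Way Roads with Fixed Sources and Sinks

The experiments in [1] fix the sources and sinks and vary only their amounts. A polynomial lower bound holds in that setting too.

**Theorem 2.** Let the edge cost $c$ be convex and nonnegative, with $c(0)=0<c(1)$. Consider the two-way path on $2N+1$ vertices with a unit source at its center. Let the two endpoints have demands $(2/3,1/3)$ or $(1/3,2/3)$. Suppose that $\ell=N-r-1\ge1$. On one of these two instances, every $r$-local model has ratio at least

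$$\frac{2\ell\;c(\ell/3)}{N\,c(1)}.$$

*Proof.* See section 9.3. □

## 5 Local Model Design

### 5.1 Converting Circulations into Flow Proportions

Every model in this section chooses a strictly positive circulation $Q$. Let $\pi_u$ be the outflow of $Q$ at $u$. The model outputs $P^Q_e=Q_e/\pi_u$ for $e=(u,v)$. Define

$$(\mathcal Lg)(u)=\sum_{e=(u,v)}Q_e\big(g(u)-g(v)\big).$$

A *unit potential* of $Q$ is a function $g$ with $\mathcal Lg=\mathbf 1_a-\mathbf 1_t$ for some vertices $a$ and $t$.

**Lemma 2.** $F(P^Q,d)\le\big(\max_g|\langle d,g\rangle|\big)\,Q$, where $g$ ranges over the unit potentials of $Q$.

*Proof.* See section 9.1. □

For any flow $X$ for $d$, we have $\langle d,g\rangle=\langle X,\nabla g\rangle$. The design problem is therefore to keep the gradients of all unit potentials small.

### 5.2 Properties of Unit Potentials

Let $\mathcal K$ be the polytope of circulations whose outflow is at most one at every vertex. Each $Z\in\mathcal K$ satisfies $\|Z\|_\infty\le1$ and $\|Z\|_1\le n$.

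**Proposition 1.** Let $g$ be a unit potential of a positive circulation $Q$, and let $s>0$. There is a $Z\in\mathcal K$ such that $Z_e=sQ_e/4$ on every edge with $|\nabla_eg|\ge s$.

*Proof.* See section 9.4. □

For edge weights $b\ge0$, define

$$N_Q(b)=\max_{Z\in\mathcal K}\sum_e\frac{b_eZ_e}{Q_e}.$$

Let $Z[b]$ be a maximizer of $\sum_{e:\,b_e>0}b_e\ln Z_e$ over $\mathcal K$. The maximum is finite because every edge lies on a simple cycle. Fix a spanning tree $A\subseteq E$ directed away from a root, and put $\lambda=1+4\ln(16n)$.

**Lemma 3.** Let $Q\ge Z[\mathbf 1_A]$ be a positive circulation, let $g$ be a unit potential of $Q$, and let $b\ge0$.

- (a) If $Q\ge Z[b]/\theta$ on the support of $b$, where $\theta>0$, then $N_Q(b)\le\theta\|b\|_1$.
- (b) $\max g-\min g\le16n$.
- (c) For every $s>0$, $\ \sum_{e:\,|\nabla_eg|\ge s}b_e\le4N_Q(b)/s$.
- (d) $\langle b,|\nabla g|\rangle\le\lambda\max\{\|b\|_1,N_Q(b)\}$.

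*Proof.* See section 9.4. □

### 5.3 Proportions That Ignore the Demands

**Theorem 3.** The proportions of $Q=Z[\mathbf 1_E]+Z[\mathbf 1_A]$ have ratio at most $32n^2(8pm)^{p-1}$, simultaneously for all $p\ge1$. If $G$ is two-way, then also $\rho_p(G,0)\le2(n-1)^p$.

*Proof.* See section 9.5. □

### 5.4 End-to-End Local Model

Assume that $8\ln n\le r\le n$. The next three lemmas describe preprocessing that depends only on $G$ and $r$. They are proved in section 9.6.

**Lemma 4 (clusters).** There are a partition of $E$ into sets $E_i$ and vertex sets $V_i$ with the following properties.

- $V_i$ contains the endpoints of all edges in $E_i$.
- Any two vertices of $V_i$ are within distance $r$.
- $\sum_i|V_i|\le2n$.
- If $T$ is the set of vertices lying in more than one $V_i$, then
$$k:=\sum_i|V_i\cap T|\le\frac{16n\ln n}{r}.$$

Write $Z|_i$ for the restriction of $Z$ to $E_i$, extended by zero. The *boundary traffic* $\Pi Z\in\mathbb R^k$ lists the numbers $\partial(Z|_i)(x)$ for all $i$ and all $x\in V_i\cap T$.

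**Lemma 5 (fixed boundary traffic).** There is a $\gamma\in\Pi\mathcal K$ such that every $Z\in\mathcal K$ has a companion $\widehat Z\in\mathcal K$ with

$$\Pi\widehat Z=\gamma\qquad\text{and}\qquad\widehat Z\ge Z/(k+1).$$

Moreover, if each cluster $i$ picks any $Z^i\in\mathcal K$ with $\Pi Z^i=\gamma$, then $\sum_iZ^i|_i$ is a circulation.

**Lemma 6 (extension).** Let $\eta=48\ln n$. There are weights $b',b''\ge0$ with $\|b'\|_1\le\eta k$ and $\|b''\|_1\le\eta m$ for which the following holds. Every $g\in\mathbb R^V$ agrees on $T$ with a function $\tilde g$ satisfying

$$\|\nabla\tilde g\|_\infty\le\langle b',|\nabla g|\rangle,\qquad\|\nabla\tilde g\|_1\le\langle b'',|\nabla g|\rangle .$$

**Algorithm 1.** Given $d$, perform the following steps, resolving all ties by fixed rules.

1. In each cluster, let $Y^i\in\mathbb R^{E_i}$ minimize $\|Y^i\|_p$ subject to $\partial Y^i=d$ on $V_i\setminus T$.
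2. Let $Z^i$ be the companion of $Z\big[\,|Y^i|^p\,\big]$ given by lemma 5.
3. Output the proportions of
$$Q=Z[\mathbf 1_E]+Z[\mathbf 1_A]+Z[b']+Z[b'']+\sum_iZ^i|_i .$$

The last term adapts each cluster to the demands it sees. The two terms before it prepare for the unknown flow between clusters.

**Theorem 4.** For $8\ln n\le r\le n$, algorithm 1 is $r$-local. Its ratio is at most

$$C_p\,(\ln n)^{2p+1}\,\frac{m^{p-1}n^2}{r},$$

where $C_p$ depends only on $p$.

*Proof.* See section 9.7. □

The solver also converges in polynomially many iterations on these proportions.

**Proposition 2.** For algorithm 1, and for the first construction of theorem 3, the $\ell_1$ distance from the solver's iterate to its limit at least halves every $192n^2$ iterations.

*Proof.* See section 9.8. □

## 6 Evaluation

### 6.1 Comparing the Lower and Upper Bounds

**Corollary 1.** Fix $p\ge1$. There are constants $c_p,C_p>0$ such that, for all sufficiently large $n$, all $2n\le m\le n^2$, and all $0\le r\le n/10$,

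$$\frac{c_p}{(\ln n)^{p}}\cdot\frac{m^{p-1}n^2}{r+1}\ \le\ \rho_p(n,m,r)\ \le\ C_p(\ln n)^{2p+1}\cdot\frac{m^{p-1}n^2}{r+1}.$$

For bounded $r$, $\rho_p(n,m,r)=\Theta(m^{p-1}n^2)$. Over two-way graphs, the worst-case ratio is $\Theta(n^p)$ for every $r\le n/10$.

*Proof.* For the lower bounds, apply theorem 1 with $L=\lfloor(n-1)/4\rfloor$ and $W=\lfloor m/(2n)\rfloor$. For the upper bounds, use theorem 3 when $r<8\ln n$ and theorem 4 otherwise. The two-way claim follows from theorems 2 and 3. □

The table lists the worst-case ratios for simple graphs with $O(n)$ edges and $r\le n/10$. Its last row follows from theorem 2.

| Edge cost | One-way edges allowed | Two-way graphs |
|---|---|---|
| $x$ | $\widetilde\Theta(n^2/(r+1))$ | $\Theta(n)$ |
| $x^2$ | $\widetilde\Theta(n^3/(r+1))$ | $\Theta(n^2)$ |
| $\exp(x)-1$ | at least $\exp(\Omega(n))$ | at least $\exp(\Omega(n))$ |

### 6.2 Consequences for Baselines and Training

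By equation (3) below, the uniform baseline of [1] has ratio at least $2^{p(L-1)-2}$ on $G_{L,1}$. Theorem 3 replaces it with fixed proportions of the optimal polynomial order. These proportions are found by solving two concave maximization problems.

By weak duality, the duality gap is at least the primal cost minus $\operatorname{OPT}(d)$. On the hard instances, the lower bounds therefore also apply to the exactly evaluated DualityLoss of [1], whatever dual network is used.

The first bound of theorem 1 also holds for the expected ratio under one fixed distribution of demands, with a loss of a factor 8 (remark 1). Randomized models therefore do not avoid it.

### 6.3 Scope of the Results

- The lower bounds concern worst-case graphs and the unmodified limit of the solver. They do not cover global post-processing such as cycle cancelling.
- Theorem 1 uses instances with different total supplies. Rescaling each instance to a fixed total gives the vertices global information, and that theorem does not cover such models. Theorem 2 does cover them.
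- Among simple graphs, the one-way bounds are shown to match only when $m=O(n)$.
- Theorem 4 shows what a given radius permits. It makes no claim about network width or trainability.

## 7 Future Work

A polylogarithmic gap remains for growing $r$. In the upper bound, it comes from lemmas 3(d), 4, and 6.

It is also open whether dense simple graphs attain the bound of corollary 1. Another question is how the trade-off changes when the diameter is bounded separately from $n$.

## 8 Conclusion

A global solver makes every local prediction feasible, but the correction can be expensive. For power costs, and in the parameter range of corollary 1, the best worst-case ratio is $m^{p-1}n^2/(r+1)$ up to polylogarithmic factors. No change of width, normalizing function, or training loss improves this order while the radius and the solver stay fixed.

## 9 Proofs

### 9.1 The Flow Solver

**Proof of lemma 1.** View $P$ as an irreducible stochastic matrix on $V$. The equation $P^\top x-x=d$ has a solution because $d$ sums to zero. Adding a large multiple of the stationary vector makes this solution nonnegative. Hence some flow for $d$ follows $P$.

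Every such flow is a fixed point of the monotone continuous map $f$. The iterates from zero therefore increase to a fixed point $F$ that lies below all of these flows.

The outflow of $F$ at $u$ is $\max\{\operatorname{inflow}_F(u)-d_u,0\}$. Total outflow equals total inflow, and $\sum_u d_u=0$. So no term $\operatorname{inflow}_F(u)-d_u$ is negative. Thus $F$ is a flow for $d$ that follows $P$. □

**Proof of lemma 2.** Since $Q$ is a positive circulation, both $\mathcal L$ and $\mathcal L^\top$ have the constants as their kernel and the zero-sum vectors as their range. For $h\in\mathbb R^V$, the vector $X_e=h(u)Q_e$, where $e=(u,v)$, satisfies $\partial X=-\mathcal L^\top h$.

Choose $h$ with $\partial X=d$ and $\min h=0$. Then $X$ is a flow that follows $P^Q$, so $F\le X\le(\max h)Q$. If $\mathcal Lg=\mathbf 1_a-\mathbf 1_t$, then

$$h(a)-h(t)=\langle\mathcal L^\top h,g\rangle=-\langle d,g\rangle. \tag{1}$$

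Taking $a$ and $t$ to be a maximizer and a minimizer of $h$ completes the proof. □

### 9.2 The One-Way Lower Bound

**Proof of theorem 1.** Give $v_j$, $w_j$, and $z_j$ level $j$, and give the return path level 1. An edge changes the level by at most one. Hence $v_j$ sees only levels $j-r,\dots,j+r$.

For $M\in\mathbb R^L_{\ge0}$, let $d[M]$ have demand $-M_j$ at $v_j$ and $M_j$ at $w_j$. Splitting each amount evenly over its parallel edges gives

$$\operatorname{OPT}(d[M])\le W^{1-p}\sum_jM_j^p. \tag{2}$$

In every instance below, all edges of the return path carry a common amount $\phi$ in the model's flow. That flow therefore costs at least $L\phi^p$. Let $x_j$ denote its outflow at $v_j$.

*Step 1: many exits take a small share.* Fix a model and any positive $M$ with $\sum_jM_j=1/2$. Add one unit of through traffic:

$$d^*=d[M]+\mathbf 1_{v_{L+1}}-\mathbf 1_{z_L}.$$

This unit can follow a path of $3L$ edges that uses no exit. Hence $\operatorname{OPT}(d^*)\le3L+1\le4L$.

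Let $\alpha_j$ be the total proportion on the edges $v_j\to w_j$ on input $d^*$. Put $\sigma_j=\prod_{i<j}(1-\alpha_i)$. We have $x_1=\phi+M_1$, and $x_{j+1}=(1-\alpha_j)x_j+M_{j+1}$ for $j<L$. So the inflow of $v_{L+1}$ is at most $\sigma_{L+1}\phi+1/2$. This inflow must be at least one. The ratio on $d^*$ is therefore at least

$$\tfrac14\,(2\sigma_{L+1})^{-p}. \tag{3}$$

If (3) is at least $W^{p-1}L^{p+1}$, then both claims hold. Otherwise (3) is at most $L^{3p}$, which gives $1/\sigma_{L+1}\le8L^3\le L^4$. It follows that $\sum_j\alpha_j\le4\ln L$. Since $L-r-1\ge L/2$, the set

$$J=\{\,j\le L-r-1:\ \alpha_j\le16\ln L/L\,\}$$

has at least $L/4$ elements. For $j\le L-r-1$, the vertex $v_j$ sees neither $z_L$ nor $v_{L+1}$.

*Step 2: the first bound.* Apply step 1 with every $M_i$ equal to $\mu=1/(2L)$, and pick $j\in J$. Let $M'$ keep the entries with $|i-j|\le r$ and vanish elsewhere. The vertex $v_j$ cannot distinguish $d[M']$ from $d^*$, so it still uses $\alpha_j$.

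Consider the model's flow for $d[M']$. Each $w_i$ receives flow only from $v_i$, so exit $i$ removes at least the supply $M_i'$ of $v_i$. The flow along the road therefore never increases, and $x_j\le\phi+\mu$. Also $\alpha_jx_j\ge\mu$. Since $L\ge32\ln L$,

$$\phi\ge\mu\Big(\frac1{\alpha_j}-1\Big)\ge\frac{\mu L}{32\ln L}.$$

By (2), $\operatorname{OPT}(d[M'])\le W^{1-p}(2r+1)\mu^p$. Dividing $L\phi^p$ by this quantity proves the first bound.

*Step 3: the second bound.* Apply step 1 with $M_i$ proportional to $(1+\frac1{r+1})^i$. Then

$$\sum_{i\le j}M_i\le2(r+1)M_j\qquad\text{and}\qquad M_{j+r}\le3M_j.$$

We have $\sum_j\alpha_j\sigma_j=\sum_j(\sigma_j-\sigma_{j+1})\le1$. So some $j\in J$ has $\alpha_j\sigma_j\le4/L$.

Let $M'$ keep the entries with $i\le j+r$. On input $d[M']$, the vertices $v_1,\dots,v_j$ use the same proportions as on $d^*$. Using $r+1\le L/(64\ln L)$,

$$M_j\le\alpha_jx_j\le\alpha_j\sigma_j\phi+2(r+1)\alpha_jM_j\le\frac{4\phi}{L}+\frac{M_j}2 .$$

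Hence $\phi\ge LM_j/8$. By (2), $\operatorname{OPT}(d[M'])\le2(r+1)W^{1-p}(3M_j)^p$. This proves the second bound. □

**Remark 1.** With the constant $M$ of step 2, draw $d^*$ with probability $1/2$. Otherwise draw the window instance centered at a uniformly random $j\le L$. The proof shows that, for every model, the drawn instance has ratio at least the first bound with probability at least $1/8$.

### 9.3 The Two-Way Lower Bound

**Proof of theorem 2.** Number the vertices $-N,\dots,N$. The vertices with $|i|\le\ell$ see neither endpoint, so their proportions are the same in both instances. Choose $\pi_i>0$ for these vertices such that

$$\kappa_i:=\pi_iP_{i,i+1}=\pi_{i+1}P_{i+1,i}\qquad(-\ell\le i<\ell).$$

Put $R_-=\sum_{i<0}1/\kappa_i$ and $R_+=\sum_{i\ge0}1/\kappa_i$. By symmetry, assume that $R_-\ge R_+$. Take the instance with demand $2/3$ on the left.

Write the model's outflow at $i$ as $h_i\pi_i$, where $h_i\ge0$. The two edges between $i$ and $i+1$ carry $h_i\kappa_i$ and $h_{i+1}\kappa_i$. The net flow away from the center is $2/3$ on the left and $1/3$ on the right. Hence $h_0=h_{-\ell}+\frac23R_-$, and for $0\le i\le\ell$,

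$$h_i\ge h_0-\tfrac13R_+\ge\tfrac13R_+ .$$

The $2\ell$ edges between vertices $0$ and $\ell$ therefore carry a total of at least $\frac23R_+\sum_{i\ge0}\kappa_i$. By the Cauchy–Schwarz inequality, this total is at least $\frac23\ell^2$.

The function $c$ is convex and nondecreasing, so these edges cost at least $2\ell\,c(\ell/3)$. The direct flow costs $N(c(2/3)+c(1/3))\le Nc(1)$. □

### 9.4 Unit Potentials

**Proof of proposition 1.** Let $B=\{e:|\nabla_eg|\ge s\}$. Consider the random walk $(\xi_i)$ with edge probabilities $P^Q$. Its stationary measure is $\pi$. An *excursion* from $x$ is the walk from $x$ until its first return to $x$.

*Step 1.* We show that, for every vertex $x$,

$$\pi_x\Pr[\text{an excursion from }x\text{ uses an edge of }B]\le4/s. \tag{4}$$

Let $\psi=|g-g(x)|$. If $\varepsilon_u$ is the sign of $g(u)-g(x)$, then $\psi(u)-\psi(v)\le\varepsilon_u(g(u)-g(v))$ for all $v$. Hence $\mathcal L\psi\le|\mathcal Lg|$, and the positive part of $\mathcal L\psi$ has total mass at most 2. Since $\mathcal L\psi$ sums to zero, its negative part also has mass at most 2.

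Start the walk at $x$. Let $\tau$ be the first time $i\ge1$ at which $\xi_i=x$ or $\psi(\xi_i)\ge s/2$. A step from $u$ changes $\psi$ by $-\mathcal L\psi(u)/\pi_u$ in expectation. A full excursion makes $\pi_u/\pi_x$ steps from $u$ in expectation, and $\tau$ is at most the length of that excursion. Therefore

$$\mathbb E\,\psi(\xi_\tau)\le\sum_u\frac{\pi_u}{\pi_x}\cdot\frac{\max\{-\mathcal L\psi(u),0\}}{\pi_u}\le\frac2{\pi_x}.$$

Every edge of $B$ has an endpoint with $\psi\ge s/2$, and that endpoint is not $x$. So $\psi(\xi_\tau)\ge s/2$ whenever the excursion uses $B$. Markov's inequality gives (4).

*Step 2.* Run the walk for $H$ steps. Its traversals of $B$ divide it into pieces that use no edge of $B$. Erase cycles within each piece until the piece is a simple path, possibly a single vertex. Keep all traversals of $B$. The result is again a walk. Let $Z^H$ be its vector of edge counts, multiplied by $\|Q\|_1/H$.

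The vectors $Z^H$ are bounded, and $\partial Z^H\to0$. By the ergodic theorem, almost surely $Z^H_e\to Q_e$ for each $e\in B$.

Each shortened piece visits a given vertex $x$ at most once. Between visits to $x$ in different pieces, the original walk completes an excursion from $x$ that uses $B$. The number of remaining visits to $x$ is thus at most one more than the number of such excursions. By (4) and the law of large numbers, the outflow of $Z^H$ at $x$ almost surely has limit superior at most $4/s$.

Fix a trajectory with all of these properties and take a subsequential limit of $Z^H$. The limit is a circulation that equals $Q$ on $B$ and has outflow at most $4/s$ at every vertex. Multiplying it by $s/4$ gives the required $Z$. □

**Proof of lemma 3.**

(a) The first-order condition at $Z[b]$ states that $\sum_{e:\,b_e>0}b_eZ_e/Z[b]_e\le\|b\|_1$ for all $Z\in\mathcal K$. The claim follows.

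(b) Let $R=\max g-\min g$. Because $Q$ is a circulation,

$$\sum_eQ_e(\nabla_eg)^2=2\langle g,\mathcal Lg\rangle\le2R.$$

Let $o$ be the root of $A$, and let $x\ne o$. Add the tree path from $o$ to $x$ to a simple path from $x$ to $o$. Half of this sum lies in $\mathcal K$. By (a), the sum of $1/Q_e$ along the tree path is at most $2n$. The Cauchy–Schwarz inequality gives $|g(x)-g(o)|\le2\sqrt{nR}$. Hence $R\le4\sqrt{nR}$, so $R\le16n$.

(c) Insert the circulation from proposition 1 into the definition of $N_Q(b)$.

(d) By (b),

$$\langle b,|\nabla g|\rangle=\int_0^{16n}\sum_{e:\,|\nabla_eg|\ge s}b_e\;ds .$$

Bound the integrand by $\|b\|_1$ for $s\le1$, and by (c) for $s>1$. □

### 9.5 Proportions That Ignore the Demands

**Proof of theorem 3.** Let $X^*$ be an optimal flow and let $g$ be a unit potential. Lemma 3(a) gives $N_Q(\mathbf 1_E)\le m$. For $p>1$, parts (b) and (c) then give

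$$\|\nabla g\|_q^q\le\int_0^{16n}qs^{q-1}\,\frac{4m}s\,ds=4pm\,(16n)^{q-1}.$$

Thus $\|\nabla g\|_q^p\le16n(4pm)^{p-1}$. For $p=1$, the same inequality follows directly from (b).

Hölder's inequality gives $|\langle d,g\rangle|\le\|X^*\|_p\|\nabla g\|_q$. Also $\|Q\|_p^p\le\|Q\|_\infty^{p-1}\|Q\|_1\le2^pn$. Lemma 2 now proves the first claim.

The second claim adapts the resistance method of [6]. Choose conductances $\kappa\ge0$ on the undirected edges to maximize the weighted number of spanning trees, subject to $\|\kappa\|_p\le1$. By the matrix-tree theorem, the logarithm of this number has partial derivative $R_e$, the effective resistance across $e$. By homogeneity, $\sum_e\kappa_eR_e=|V|-1$. The first-order condition therefore gives

$$\sum_ez_eR_e\le(n-1)\|z\|_p\qquad\text{for all }z\ge0.$$

Put $Q=\kappa+\delta$ on both directions of each edge, where $\delta>0$. This does not increase any effective resistance. By reciprocity and the maximum principle, every unit potential satisfies $|\nabla_eg|\le R_e$.

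Let $z$ be the absolute net flow of $X^*$ on the undirected edges. Then $|\langle d,g\rangle|\le(n-1)\|X^*\|_p$. Apply lemma 2 and let $\delta\to0$, noting that $\|Q\|_p^p\to2\|\kappa\|_p^p\le2$. □

### 9.6 Preprocessing

**Proof of lemma 4.** Put $\epsilon=8\ln n/r\le1$. Repeat the following until no vertex remains.

1. Pick a vertex of the remaining graph. Let $B_j$ be the undirected ball of radius $j$ around it in that graph.
2. Take the smallest $j$ with $|B_{j+1}|\le(1+\epsilon)|B_j|$.
3. Let $E_i$ be the remaining edges that meet $B_j$, and let $V_i=B_{j+1}$.
4. Delete $B_j$ and $E_i$.

Since $(1+\epsilon)^j\le n$, we have $j\le2\ln n/\epsilon=r/4$. Distances within $V_i$ are therefore at most $r/2+2\le r$.

The deleted balls partition $V$, so $\sum_i|V_i|\le(1+\epsilon)|V|\le 2n$. A vertex lying in $\nu\ge2$ clusters contributes $\nu\le2(\nu-1)$ to $k$. Hence $k\le2(\sum_i|V_i|-|V|)\le2\epsilon n$. □

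**Proof of lemma 5.** If $k=0$, take $\widehat Z=Z$. Otherwise let $\gamma$ be the centroid of $\Pi\mathcal K$ within its affine hull.

The Minkowski–Radon inequality [12] states the following. If a compact convex set of dimension at most $k$ has centroid $\gamma$ and contains $z$, then it contains $\gamma+(\gamma-z)/k$. Apply this with $z=\Pi Z$, and let $Z'\in\mathcal K$ be a preimage of the resulting point. Then $\widehat Z=(Z+kZ')/(k+1)$ has the required properties.

Now consider $\sum_iZ^i|_i$. If $x\in V_i\setminus T$, then all edges at $x$ lie in $E_i$, so the net inflow at $x$ is $\partial Z^i(x)=0$. If $x\in T$, then the net inflow is the sum of the coordinates of $\gamma$ that belong to $x$. This sum is zero because $\gamma$ is the boundary traffic of a circulation. □

**Proof of lemma 6.** If $T$ is empty, take $b'=b''=0$ and $\tilde g=0$. Otherwise put $\beta=\ln n\ge1$ and $\ell_u=\operatorname{dist}(u,T)$.

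Define a probability vector $\omega_u$ on $T$ for each vertex $u$. For $u\in T$, it is the point mass at $u$. For $u\notin T$, let $\omega_u(x)$ be proportional to $\operatorname{dist}(u,x)^{-\beta}$. For $u\notin T$, Jensen's inequality gives

$$\sum_x\omega_u(x)\operatorname{dist}(u,x)\le\Big(\frac{|T|}{\sum_x\operatorname{dist}(u,x)^{-\beta}}\Big)^{1/\beta}\le3\ell_u. \tag{5}$$

The final bound also holds for $u\in T$.

For an edge $e=(u,v)$, send the signed amount $\omega_v(x)-\omega_u(x)$ from $u$ to each $x\in T$ along a shortest undirected path. This gives $y^e\in\mathbb R^E$ with $\partial y^e=\omega_v-\omega_u$ and

$$\|y^e\|_1\le\sum_x|\omega_v(x)-\omega_u(x)|\operatorname{dist}(u,x).$$

There are two cases.

1. If $\ell_u\le2\beta$, then (5) bounds this sum by $3\ell_u+3\ell_v+1\le16\beta$.
2. If $\ell_u>2\beta$, then $v\notin T$. The logarithms of $\operatorname{dist}(u,x)$ and $\operatorname{dist}(v,x)$ differ by at most $2/\ell_u$. Hence $|\ln(\omega_v(x)/\omega_u(x))|\le4\beta/\ell_u<2$. It follows that $|\omega_v(x)-\omega_u(x)|\le(16\beta/\ell_u)\,\omega_u(x)$. By (5), the sum is at most $48\beta$.

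In both cases $\|y^e\|_1\le\eta$. Put $\tilde g(u)=\langle\omega_u,g\rangle$. Then $\tilde g=g$ on $T$, and

$$\nabla_e\tilde g=\langle\partial y^e,g\rangle=\langle y^e,\nabla g\rangle.$$

So $b''=\sum_e|y^e|$ has the required properties.

The vectors $\partial y^e$ span a space of dimension at most $|T|\le k$. Among them, choose a basis of that space with the largest absolute determinant, and let $E'$ index it. By Cramer's rule, every $\partial y^e$ has coefficients in $[-1,1]$ in this basis. Therefore $|\nabla_e\tilde g|\le\sum_{e'\in E'}|\nabla_{e'}\tilde g|$. So $b'=\sum_{e'\in E'}|y^{e'}|$ has the required properties. □

### 9.7 The Local Upper Bound

**Proof of theorem 4.** By lemma 5, $Q$ is a circulation. It is positive because $Z[\mathbf 1_E]$ is positive. Its values on $E_i$ depend only on the demands in $V_i$. Every edge leaving $u$ belongs to a cluster that contains $u$. By lemma 4, the model is $r$-local.

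Let $X^*$ be an optimal flow and let $Y=\sum_iY^i$. The restriction $X^*|_i$ is feasible in step 1 of the algorithm, so $\|Y\|_p\le\|X^*\|_p$. Moreover, $\partial(X^*-Y)$ is supported on $T$.

Fix a unit potential $g$ of $Q$, and take $\tilde g$ from lemma 6. Since $g$ and $\tilde g$ agree on $T$,

$$\langle d,g\rangle=\langle Y,\nabla g\rangle+\langle X^*-Y,\nabla\tilde g\rangle. \tag{6}$$

Put $U=m^{1/q}(k+1)^{1/p}$.

*The first term.* On $E_i$ we have $Q\ge Z[\,|Y^i|^p\,]/(k+1)$. Lemma 3(a) and the subadditivity of $N_Q$ give

$$N_Q(|Y|^p)\le\sum_i(k+1)\|Y^i\|_p^p=(k+1)\|Y\|_p^p .$$

Also $N_Q(\mathbf 1_E)\le m$. Applying Hölder's inequality with the weights $Z_e/Q_e$ gives

$$N_Q(|Y|)\le N_Q(\mathbf 1_E)^{1/q}\,N_Q(|Y|^p)^{1/p}\le U\|Y\|_p.$$

Similarly, $\|Y\|_1\le m^{1/q}\|Y\|_p\le U\|Y\|_p$. By lemma 3(d), the first term of (6) has absolute value at most $\lambda U\|X^*\|_p$.

*The second term.* We have $Q\ge Z[b']$ and $Q\ge Z[b'']$. Lemma 6 and lemma 3(a),(d) give

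$$\|\nabla\tilde g\|_\infty\le\lambda\eta k\qquad\text{and}\qquad\|\nabla\tilde g\|_1\le\lambda\eta m.$$

Hence $\|\nabla\tilde g\|_q\le\|\nabla\tilde g\|_1^{1/q}\|\nabla\tilde g\|_\infty^{1/p}\le\lambda\eta U$. The second term of (6) therefore has absolute value at most $2\lambda\eta U\|X^*\|_p$.

*The cost.* We have $\|Q\|_\infty\le5$ and $\|Q\|_1\le4n+\sum_i|V_i|\le6n$. By lemma 2, the ratio is at most

$$6n\cdot5^{p-1}\big(\lambda(1+2\eta)\big)^p\,m^{p-1}(k+1).$$

Both $\lambda$ and $\eta$ are $O(\ln n)$. Since $r\le n$, we also have $k+1\le32n\ln n/r$. This gives the stated bound. □

### 9.8 Convergence

**Proof of proposition 2.** Both constructions satisfy $Q\ge Z[\mathbf 1_A]$ and $\|Q\|_1\le6n$.

Consider the walk started at $a$ and stopped at $t$. Its expected edge counts form a flow for $\mathbf 1_t-\mathbf 1_a$. This flow has the form $h(u)Q_e$, with $h\ge0$ and $h(t)=0$. By (1) and lemma 3(b), $h\le16n$. Every expected hitting time is therefore at most $96n^2$. So the walk reaches any given vertex within $192n^2$ steps with probability at least $1/2$.

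The proof of lemma 2 shows that $F(P^Q,d)$ has zero outflow at some vertex $t$. Let $\Delta^i\ge0$ be the vector of outflows of $F(P^Q,d)-f^i(0)$. Then $\Delta^i(t)=0$ for all $i$, and the definition of $f$ gives $\Delta^{i+1}\le(P^Q)^\top\Delta^i$. Thus the error is dominated by mass that moves with the walk and is removed at $t$. Its total at least halves every $192n^2$ steps. □
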